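\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{coroll}[thr]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Performance Degradation Bounds for Unstable Lipschitz\\ Configurable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein performance improvement bounds have been proposed as a basis for safe learning with deterministic policies and environment configurations. They require a stability condition of the form $\gamma L<1$. In this paper, we show that this condition marks a limit of safe learning itself, whatever bound or algorithm is used. We consider baselines whose closed loop on a torus stretches some directions at a rate $\lambda>1/\gamma$, such as expanding and hyperbolic maps. For an open and dense set of rewards, a learner that uses Lipschitz policies or configurations, and is never worse than the baseline from any initial state, cannot move the dynamics continuously and deterministically in those directions at all. When the stretching rate is constant, steps of size $\eta$, noise $\sigma$, and tolerated loss $\xi$ let it travel a total distance $O(\eta+\sigma+\xi^{\log\lambda/\log(1/\gamma)})$, however many iterations it performs. All three terms are tight, and so is the threshold $1/\gamma$.
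\end{abstract}

\section{Introduction}
In a \emph{Configurable Markov Decision Process} (Conf-MDP)~\cite{mmr18}, performance can be improved by changing the policy of the agent or the transition model, called \emph{configuration}. \emph{Safe} and \emph{trust-region} methods~\cite{kl02,prpc13,trpo} make such changes through many small updates, each certified by a lower bound on the performance improvement. The classical bounds use the total variation or the Kullback--Leibler divergence, under which distinct deterministic behaviors are never close. The Wasserstein distance does not have this defect. Metelli~\cite{met24} derived Wasserstein improvement bounds for Lipschitz Conf-MDPs and proposed to build safe and trust-region algorithms on them.

Those bounds need $\gamma L_p(1+L_\pi)<1$, where $L_p$ and $L_\pi$ are the Lipschitz constants of the configuration and of the policy. The same requirement runs through the theory of Lipschitz MDPs~\cite{rl10,prb15}. It is severe: for $\gamma=0.99$, the closed loop may stretch distances by about one percent. Without it, value functions are still H\"older continuous~\cite{mmr23,whg23}, and one may hope that a better bound, or a better algorithm, would restore safe learning.

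In this paper, we prove that no bound and no algorithm can do so in general. We call a learning process \emph{safe} if it is never worse than the baseline, whatever the initial state. This is the guarantee that the policy improvement theorem gives to updates with non-negative advantage. We study baselines that stretch the directions in which the learner acts at a rate $\lambda>1/\gamma$. For a constant rate, our result reads:
\begin{equation}\label{eq:intro}
\text{total distance traveled}\;\lesssim\;\text{step size}+\text{noise}+(\text{tolerated loss})^{1/\alpha},
\qquad \alpha=\frac{\log(1/\gamma)}{\log\lambda}<1 .
\end{equation}
The number of iterations does not appear. A safe deterministic learner gets no farther in its whole lifetime than a constant number of steps would take it. The learner may know the model, and may use every Lipschitz policy or configuration with an arbitrarily large, fixed, Lipschitz constant.

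The obstruction cannot be seen in a single update, since safe deterministic updates can exist at every scale (Theorem~\ref{thr:tight}). They just cannot be chained. Nor does it follow from the roughness of the baseline value function alone. An update of size $\eps$ can reshape that function at all scales below $\eps$, so the learner might remove small obstacles first and larger ones later. The proof shows that the obstacles protect each other.

In more detail, Section~\ref{sec:unstable} introduces unstable baselines and shows that our condition on the reward is generic. Section~\ref{sec:bound} proves the degradation bound, first for joint changes of policy and configuration and then for each separately, and compares it with the literature. Section~\ref{sec:tight} shows that the threshold $1/\gamma$ and the three terms of~\eqref{eq:intro} are tight. For irreducible linear closed loops and generic rewards, it gives a necessary and sufficient condition for safe deterministic learning. Our results concern stationary policies and configurations, uniform stretching, and safety from all initial states. They do not exclude progress for one fixed initial distribution.

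\section{Preliminaries}
This section fixes the notation for distances (Section~\ref{sec:math}) and for Conf-MDPs (Section~\ref{sec:conf}).

\subsection{Mathematical Background}\label{sec:math}
\paragraph{Lipschitz Continuity and Wasserstein Distance}
We write $L$-LC for Lipschitz continuous with constant $L$, and $\|g\|_L$ for the best constant of $g$. Probability measures are compared in the $L_1$-Wasserstein distance $\Ws$~\cite{villani}. If $X$ has law $m$, then $\Ws(m,\delta_x)=\E\,d(X,x)$. For two kernels, or two policies, we set:
\[
\Ds(P,P')=\sup_{s}\Ws\big(P(\cdot|s),P'(\cdot|s)\big).
\]

\paragraph{State Space}
The state space is the torus $\Ss=\Reals^d/\Ints^d$. We fix a splitting $\Reals^d=E^u\oplus E^s$ into \emph{unstable} and \emph{slow} directions, with $E^u\ne\{0\}$, and a norm on each summand. For $z=z^u+z^s$, we define a norm and a cone:
\[
|z|=\max\{|z^u|,|z^s|\},\qquad \Ks=\{z:\ |z^s|\le|z^u|\}.
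\]
The case $E^s=\{0\}$, in which $\Ks=\Reals^d$, is allowed. The metric $d_\Ss$ is the quotient metric. We fix $\rho>0$ smaller than half the norm of every non-zero integer vector, so that $d_\Ss(s,s+z)=|z|$ when $|z|\le\rho$. Functions on $\Ss$ are identified with periodic functions on $\Reals^d$, and a continuous map of $\Ss$ with one of its lifts to $\Reals^d$.

A \emph{chord} of a subset of $\Reals^d$ is the difference of two of its points. A \emph{sheet} is the graph of a function $E^u\to E^s$ whose chords all lie in $\Ks$. For instance, $x+E^u$ is a sheet.

\subsection{Configurable Markov Decision Processes}\label{sec:conf}
A Conf-MDP $(\Ss,\As,r,\gamma)$ has a Polish metric action space $\As$, a discount factor $\gamma\in(0,1)$, and a reward $r(s,a,s')$. As in~\cite{met24}, the reward is $L_r$-LC for the sum of the three distances. A policy $\pi(\cdot|s)$ and a configuration $p(\cdot|s,a)$ induce the kernel $p_\pi(\cdot|s)=\int\pi(\mathrm da|s)p(\cdot|s,a)$. If they are $L_\pi$-LC and $L_p$-LC with respect to $\Ws$, then $p_\pi$ is $L_p(1+L_\pi)$-LC~\cite{met24}.

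\paragraph{Value and Advantage Functions}
Let $V_{\pi,p}(s)$ be the expected discounted return from $s$, and let $U_{\pi,p}(s,a,s')=r(s,a,s')+\gamma V_{\pi,p}(s')$. The \emph{relative advantage} $A_{\pi,p}^{\pi',p'}(s)$ is the mean of $U_{\pi,p}(s,a,s')-V_{\pi,p}(s)$ when $a$ and $s'$ are drawn from $\pi'$ and $p'$. The performance difference lemma~\cite{kl02,mmr18} states that
\begin{equation}\label{eq:pdl}
V_{\pi',p'}(s)-V_{\pi,p}(s)=\E\sum_{t\ge0}\gamma^tA_{\pi,p}^{\pi',p'}(S_t),
\end{equation}
where $S_0=s$ and $(S_t)$ follows $p'_{\pi'}$. Hence, an update with everywhere non-negative advantage lowers the value of no state.

\section{Unstable Lipschitz Configurable Markov Decision Processes}\label{sec:unstable}
In this section, we state our assumptions, show when they hold, and describe the learning processes under study. The \emph{baseline} is a deterministic LC pair $(\pi,p)$ that, in state $s$, plays $a(s)$ and moves to $f(s)$. We write:
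\[
\Lambda=\|f\|_L,\qquad R(s)=r(s,a(s),f(s)),\qquad V=V_{\pi,p}=\sum_{t\ge0}\gamma^tR\circ f^t .
\]

\begin{ass}[Instability]\label{ass:inst}
There are $1<\chi<1/\gamma<\lambda$ such that, for all $x,z\in\Reals^d$, the vector $w=f(x+z)-f(x)$ satisfies:
\[
|w^s|\le\chi|z|,\qquad\text{and}\qquad |w^u|\ge\lambda|z|\quad\text{if }z\in\Ks .
\]
\end{ass}

\begin{ass}[Spreading]\label{ass:spread}
For every $x_*\in\Ss$ and $\nu>0$ there are $N$ and $D$ with the following property. For every sheet $\Gamma$ and every $x\in\Gamma$, some $y\in\Gamma$ satisfies $|y-x|\le D$ and $d_\Ss(f^N(y),x_*)\le\nu$.
\end{ass}

The first assumption is the usual cone condition of hyperbolic dynamics~\cite{kh95}, with the gap placed at $1/\gamma$. Asking for $\chi>1$ costs nothing, since $\chi$ can be enlarged. The second assumption is often automatic.

\begin{lemma}\label{lemma:spread}
Under Assumption~\ref{ass:inst}, each of the following implies Assumption~\ref{ass:spread}:
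\begin{itemize}
\item[(a)] $f$ maps $\Ss$ onto $\Ss$, and $|w^s|\le\chi_0|z|$ always holds for some $\chi_0<1$;
\item[(b)] $f$ is linear, preserves $E^u$ and $E^s$, and $E^u$ is dense in $\Ss$.
\end{itemize}
\end{lemma}

Case (a) covers every Lipschitz map of the torus that locally expands distances by $\lambda>1/\gamma$. It also covers hyperbolic automorphisms whose expanding eigenvalues exceed $1/\gamma$ in modulus, and their small Lipschitz perturbations.

Some condition on the reward is needed, since every update is safe when the reward is constant. Let
\begin{equation}\label{eq:beta}
\beta=\frac{\|R\|_L}{\gamma\lambda-1},\qquad\text{so that}\qquad \|R\|_L\sum_{t<n}\gamma^t\lambda^{t-n}\le\beta\gamma^n\quad\text{for all }n .
\end{equation}

\begin{ass}[Peak]\label{ass:peak}
There are a state $x_*$, called a \emph{peak}, and a bounded open set $O\subset\Reals^d$ containing $0$, such that:
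\[
V(x_*+z)+\beta|z|<V(x_*),\qquad\forall z\in\Ks\cap\partial O .
\]
\end{ass}

A single peak, at a single scale, is all we require. The next result shows that one typically exists.

\begin{thr}[Peaks Are Generic]\label{thr:generic}
Let Assumption~\ref{ass:inst} hold.
\begin{itemize}
\item[(a)] If $R$ has a unique maximizer and this is a fixed point of $f$, then it is a peak.
\item[(b)] For every LC reward $r$ there is a $C^\infty$ function $\psi$ on $\Ss$ such that $r(s,a,s')-u\psi(s)$ satisfies Assumption~\ref{ass:peak} for all $u>0$.
\item[(c)] Assumption~\ref{ass:peak} persists under changes of $R$ that are small in $\|\cdot\|_\infty+\|\cdot\|_L$.
\end{itemize}
\end{thr}

Case (a) is the task of regulating a system at an equilibrium that the baseline leaves unstable. The proofs of Lemma~\ref{lemma:spread} and Theorem~\ref{thr:generic} are in Appendix~\ref{apx:proofs}.

\paragraph{Learning Runs}
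Let $(\pi_k,p_k)_{k\ge0}$ be a finite or infinite sequence of possibly stochastic pairs, with state-state kernels $P_k$ and value functions $V_k$. We call it an \emph{$(L,\eta,\sigma)$-run} if:
\begin{itemize}
\item[(R1)] every $P_k$ is $L$-LC;
\item[(R2)] $\Ds(P_{k+1},P_k)\le\eta$ for every $k$;
\item[(R3)] there are functions $e_k:\Ss\to\Ks$, with $e_0=0$ and $|e_{k+1}-e_k|\le\rho$, such that
\[
\Ws\big(P_k(\cdot|s),\delta_{f(s)+e_k(s)}\big)\le\sigma,\qquad\forall k,s .
\]
\end{itemize}
Thus, $\eta$ is the trust-region radius, $e_k$ is the displacement of the next state, and $\sigma$ is the noise level. The condition involving $\rho$ only selects consistent lifts. When $E^s=\{0\}$, the direction of the displacement is unrestricted. The run is \emph{$\xi$-safe} if $V_k\ge V_0-\xi$ almost everywhere for every $k$, and \emph{safe} if $\xi=0$. Monotonicity in $k$ is not required.

A \emph{path} is a family of pairs indexed by $\tau\in[0,1]$ that starts at the baseline and has deterministic, uniformly LC kernels $f+e_\tau$. Here $e_0=0$, and $\tau\mapsto e_\tau$ is continuous in the supremum norm. Safety is defined as for runs.

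\section{Bound on the Performance Degradation}\label{sec:bound}
In this section, we show that a run cannot travel without losing performance. We first let the policy and the configuration change together (Section~\ref{sec:coupled}). We then treat the two learners separately (Section~\ref{sec:decoupled}) and discuss earlier work (Section~\ref{sec:comp}). Given $L$, we define:
\[
M=L+2\Lambda,\qquad
\alpha=\frac{\log(1/\gamma)}{\log\lambda}\in(0,1),\qquad
\kappa=1+\Big(\frac1{\log\lambda}-\frac1{\log\Lambda}\Big)\log M\ge1 .
\]
If the stretching rate is constant, that is $\lambda=\Lambda$, then $\kappa=1$ for every $L$.

\subsection{Coupled Bound}\label{sec:coupled}
The following theorem is our main result.

\begin{thr}[Coupled Bound]\label{thr:main}
Let Assumptions~\ref{ass:inst}--\ref{ass:peak} hold. For every $L$ there are $c,\eps_0\in(0,1)$ with the following property. Let $0<\eps\le\eps_0$, and let $(\pi_k,p_k)_{k=0}^T$ be an $(L,\eta,\sigma)$-run, of any length $T$, such that:
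\[
\eta+\sigma\le c\,\eps^\kappa,\qquad \max_{k\le T}\Ds(\pi_k,\pi)\le c\,\eps^\alpha,\qquad \Ds(P_T,P_0)\ge\eps .
\]
Then there are $k\le T$ and a ball of radius $c\,\eps^\kappa$ on which
\[
V_k(s)-V_0(s)\le-c\,\eps^\alpha .
\]
The condition on $\Ds(\pi_k,\pi)$ can be dropped if $r$ does not depend on the action.
\end{thr}

The idea is to follow trajectories for $n$ steps, where $\lambda^{-n}\asymp\eps$. We call \emph{anchor} a state that the baseline brings next to the peak at time $n$. Pushing its trajectory off the peak costs order $\gamma^n\asymp\eps^\alpha$, which a gain of order $\eps$ along the way cannot repay. Anchors are so dense that, if all of them stay in place, a displacement of size at most $\eps$ must have size at most $\eps/2$. Small steps cannot cross the gap between $\eps/2$ and $\eps$.

\begin{proof}
\emph{Step 0: constants.} Since $V$ is continuous and $\Ks\cap\partial O$ is compact, there is $\nu>0$ such that $|z|\ge4\nu$ on $\partial O$ and
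\begin{equation}\label{eq:margin}
V(x+z)-V(x)+\beta|z|\le-\nu\qquad\text{if } d_\Ss(x,x_*)\le2\nu,\ \ z\in\Ks,\ \ \dist(z,\partial O)\le3\nu .
\end{equation}
Take $N,D$ from Assumption~\ref{ass:spread} for this $x_*$ and $\nu$. Take $c_0,c_1$ from Lemmas~\ref{lemma:pseudo} and~\ref{lemma:rates}. Choose an integer $q$ with $c_0(\chi^q+\chi^{q+1})\le\lambda^q/4$, and set
\[
C_1=16M^{q+1}\Big(\sup_{z\in O}|z|+2D\lambda^N\Big).
\]
By dominated convergence, we can choose $\nu'\in(0,\nu]$ with
\begin{equation}\label{eq:nuprime}
\beta\nu'+\|R\|_L\sum_{j\ge0}\gamma^j\min\{2\nu'\Lambda^j,\diam\Ss\}\le\frac{\nu}{16}.
\end{equation}
None of these constants depends on $\eps$ or on the run. We take $c$ and $\eps_0$ small in terms of them and of the problem data.

Let $n$ be the least integer with $C_1\lambda^{-n}\le\eps$. Then $\lambda^{-n}\asymp\eps$ and $\gamma^n\asymp\eps^\alpha$. For small $\eps_0$, we have $n\ge\max\{N,q+1\}$ and $c_1\eps\le\nu'$. Let $m\ge0$ be the least integer with $c_1\eps\Lambda^{n-m}\le\nu'$. Then $m\le n$ and $\Lambda^m=O(\eps^{1-\log\Lambda/\log\lambda})$, that is, $M^m=O(\eps^{1-\kappa})$. Hence, for small $c$, the number $\zeta=4c\,\eps^\kappa$ satisfies
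\[
\eta+4\sigma\le\zeta,\qquad 2M^m\zeta\le\eps .
\]

\emph{Step 1: nearby trajectories.} Let $f_k=f+e_k$, as a map of $\Reals^d$. We call the index $k$ \emph{close} if $\sup_s|e_k(s)|\le\eps$. By (R1) and (R3), $d_\Ss(f_k(x),f_k(y))\le L|x-y|+2\sigma$. If $k$ is close and $2\eps_0\le\rho$, the norm of $e_k(x)-e_k(y)$ equals its distance from $0$ in $\Ss$. It is therefore at most $(L+\Lambda)|x-y|+2\sigma$. In the same way, (R2) and (R3) give $|e_k-e_{k-1}|\le\eta+2\sigma$. For close $j$ and $k$, we obtain:
\begin{equation}\label{eq:coarse}
|f_k(x)-f_k(y)|\le M|x-y|+2\sigma,\qquad |f_k(x)-f_j(y)|\le\Lambda|x-y|+2\eps .
\end{equation}
Let $k$ be close, and consider three sequences $(w_t)$:
\begin{itemize}
\item[(i)] $w_t=|f_k^t(s)-f_{k-1}^t(s)|$, where $k-1$ is close too;
\item[(ii)] $w_t=|f_k^t(s)-f_k^t(\overline s)|$, where $|s-\overline s|\le\zeta$;
\item[(iii)] $w_t=\E\,d_\Ss(S_t,f_k^t(s))$, where $S_0=s$ and $(S_t)$ follows $P_k$.
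\end{itemize}
By~\eqref{eq:coarse}, each satisfies $w_0\le\zeta$ and $w_{t+1}\le\min\{Mw_t+\zeta,\Lambda w_t+3\eps\}$. For (iii), we condition on $S_t=y$ and use $\Ws(P_k(\cdot|y),\delta_{f_k(x)})\le\sigma+d_\Ss(f_k(y),f_k(x))$. In all three cases, Lemma~\ref{lemma:rates} yields:
\begin{equation}\label{eq:w}
w_t\le c_1\eps+\nu'\Lambda^{t-n}\quad(t\le n),\qquad w_n\le\nu' .
\end{equation}

\emph{Step 2: value estimate.} Let $k$ be close, and let $x_t=f_k^t(s)$. We have $\Ds(P_k,p_\pi)\le2\eps$. Since the baseline is deterministic, the expected one-step reward of $(\pi_k,p_k)$ differs from $R$ by at most $L_r(c\,\eps^\alpha+2\eps)$. This is the only use of the condition on $\Ds(\pi_k,\pi)$.

The numbers $v_j=\E\,d_\Ss(S_{n+j},f^j(x_n))$ satisfy $v_0\le\nu'$ and $v_{j+1}\le\Lambda v_j+2\eps$. As $2\eps/(\Lambda-1)\le c_1\eps\le\nu'$, we get $v_j\le2\nu'\Lambda^j$. We use~\eqref{eq:w} before time $n$ and this bound from time $n$ on. With~\eqref{eq:beta}, \eqref{eq:nuprime}, and $\Lambda\ge\lambda$, we find:
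\begin{equation}\label{eq:value}
\Big|V_k(s)-\sum_{t<n}\gamma^tR(x_t)-\gamma^nV(x_n)\Big|
\le\frac{L_r(c\,\eps^\alpha+2\eps)+\|R\|_Lc_1\eps}{1-\gamma}+\frac{\nu\gamma^n}{16}\le\frac{\nu\gamma^n}{8}.
\end{equation}
The last inequality holds for small $c$ and $\eps_0$, because $\gamma^n\asymp\eps^\alpha$ and $\alpha<1$.

Define $Z_k(s)=f_k^n(s)-f^n(s)$. By Lemma~\ref{lemma:pseudo}, $|x_t-f^t(s)|\le c_0\eps\chi^t+\lambda^{t-n}|Z_k(s)|$ for $t\le n$. We apply~\eqref{eq:value} to the indices $k$ and $0$, and subtract:
\begin{align}
V_k(s)-V_0(s)
&\le\gamma^n\Big[V\big(f^n(s)+Z_k(s)\big)-V\big(f^n(s)\big)+\beta|Z_k(s)|+\frac\nu4\Big]+\frac{\|R\|_Lc_0\eps}{1-\gamma\chi}\notag\\
&\le\gamma^n\Big[V\big(f^n(s)+Z_k(s)\big)-V\big(f^n(s)\big)+\beta|Z_k(s)|+\frac\nu2\Big],\label{eq:diff}
\end{align}
where line~\eqref{eq:diff} again holds for small $\eps_0$.

\emph{Step 3: moving an anchor is costly.} We say that $s$ is an \emph{anchor} if $d_\Ss(f^n(s),x_*)\le\nu$. Suppose that $k-1$ and $k$ are close, and that some anchor $s$ has $Z_{k-1}(s)\in O$ and $Z_k(s)\notin O$. By~\eqref{eq:w} in case (i), $\dist(Z_k(s),\partial O)\le\nu$. Let $|\overline s-s|\le\zeta$. By case (ii), applied to the indices $0$ and $k$:
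\[
d_\Ss(f^n(\overline s),x_*)\le2\nu,\qquad \dist(Z_k(\overline s),\partial O)\le3\nu .
\]
In particular, $|Z_k(\overline s)|\ge\nu$. For small $\eps_0$, this exceeds $c_0\eps\chi^n=O((\chi/\lambda)^n)$, so Lemma~\ref{lemma:pseudo} gives $Z_k(\overline s)\in\Ks$. From~\eqref{eq:margin} and~\eqref{eq:diff}, we obtain
\[
V_k(\overline s)-V_0(\overline s)\le-\nu\gamma^n/2\le-c\,\eps^\alpha ,
\]
which is the conclusion of the theorem.

\emph{Step 4: the anchors hold every state in place.} Suppose that $k$ is close and that $Z_k(s)\in O$ for every anchor $s$. We claim that $\sup_x|e_k(x)|\le\eps/2$.

Let $x\in\Reals^d$. By Lemma~\ref{lemma:geom}, $f^{n-N}(x+E^u)$ is a sheet, and $f^{n-N}$ expands the chords of $x+E^u$ by at least $\lambda^{n-N}$. Assumption~\ref{ass:spread} thus provides an anchor $s$ with $|s-x|\le D\lambda^{N-n}$. For $j\le q+1$, Lemma~\ref{lemma:pseudo} and~\eqref{eq:coarse} give:
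\begin{align}
|f_k^j(x)-f^j(x)|
&\le|f_k^j(s)-f^j(s)|+|f_k^j(x)-f_k^j(s)|+|f^j(x)-f^j(s)|\notag\\
&\le c_0\eps\chi^j+\lambda^{j-n}\sup_{z\in O}|z|+M^j\big(2D\lambda^{N-n}+2\sigma\big)\notag\\
&\le c_0\eps\chi^j+\eps/8,\label{eq:pin}
\end{align}
where line~\eqref{eq:pin} follows from $C_1\lambda^{-n}\le\eps$ and from $32M^{q+1}\sigma\le\eps$, valid for small $c$. Since $e_k(x)\in\Ks$, the baseline expands it. We use~\eqref{eq:pin} at the points $f_k(x)$ and $x$:
\begin{align*}
\lambda^q|e_k(x)|&\le|f^q(f_k(x))-f^q(f(x))|\\
&\le|f^q(f_k(x))-f_k^q(f_k(x))|+|f_k^{q+1}(x)-f^{q+1}(x)|\\
&\le c_0\eps(\chi^q+\chi^{q+1})+\eps/4\le\lambda^q\eps/2 .
\end{align*}
This proves the claim.

\emph{Step 5: induction.} Let $H_k$ be the statement that $\sup|e_k|\le\eps/2$ and $Z_k(s)\in O$ for every anchor $s$. It holds for $k=0$. If $H_{k-1}$ holds, then $k$ is close, since $\eta+2\sigma\le\eps/2$. Either Step 3 applies, and we are done, or Step 4 gives $H_k$. Finally, $H_T$ is false, since it implies $\Ds(P_T,P_0)\le\eps/2+2\sigma<\eps$. So Step 3 applies for some $k\le T$.
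\end{proof}

The loss affects the expected return of every initial distribution supported in the ball. Taking $\eps=\eps_0$, both the loss and the radius of the ball are constants, however small the steps are. The condition on the policies is weak, since it lets them move by order $\eps^\alpha\gg\eps$. It excludes only runs in which the action changes much more than the next state does, for example because the configurator undoes what the agent does.

\subsection{Decoupled Bound}\label{sec:decoupled}
When only one of the two entities learns, the coupled bound becomes a limit on the total progress of a safe run. We write $\overline\alpha=\log(1/\gamma)/\log\Lambda$.

\begin{coroll}[Decoupled Bound]\label{coroll:dec}
Let Assumptions~\ref{ass:inst}--\ref{ass:peak} hold, together with one of the following:
\begin{itemize}
\item[(a)] the policy is kept equal to $\pi$, or $r$ does not depend on the action;
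\item[(b)] the configuration is a fixed map $s'=F(s,a)$, and $d_\As(a,\overline a)\le L'd_\Ss(F(s,a),F(s,\overline a))$ for all $s,a,\overline a$.
\end{itemize}
For every $L$ there is $C$ such that every $\xi$-safe $(L,\eta,\sigma)$-run, with $\eta,\sigma,\xi\in[0,1]$, satisfies:
\[
\sup_k\Ds(P_k,P_0)\le C\Delta,\qquad \sup_k\|V_k-V_0\|_\infty\le C\Delta^{\overline\alpha},\qquad\text{where }\ \Delta=(\eta+\sigma)^{1/\kappa}+\xi^{1/\alpha}.
\]
In particular, a safe path with displacements in $\Ks$ has $e_\tau=0$ for all $\tau$.
\end{coroll}

As an example, take a rotor with angle $x$, velocity $v$, and impulse $a$, all modulo $1$:
\[
(x,v)\mapsto(x+v+a,\ v+a),\qquad r=\cos2\pi x+\cos2\pi v .
\]
Suppose that the baseline applies the feedback $a=x$, which has the wrong sign. The closed loop is $(x,v)\mapsto(2x+v,x+v)$. With the Euclidean norm on its two eigenlines, $\lambda=\Lambda=(3+\sqrt5)/2$, and the input direction $(1,1)$ lies in $\Ks$. By Lemma~\ref{lemma:spread}(a) and Theorem~\ref{thr:generic}(a), the corollary applies for every $\gamma>1/\lambda\approx0.382$. No safe sequence of deterministic $L$-LC policies with steps $\eta$ ever changes the feedback by more than $O(\eta)$, at any state.

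\subsection{Comparison with Existing Bounds}\label{sec:comp}
The bounds of~\cite{met24,prb15} hold under $\gamma L_p(1+L_\pi)<1$. The monotonic improvement guarantee of~\cite{saleh22} for deterministic policies also assumes stable dynamics. Corollary~\ref{coroll:dec} shows that no replacement for these bounds can certify sustained progress, for all initial distributions, from our unstable baselines. Guarantees for Wasserstein methods over stochastic policies are given in~\cite{terpin22,song23,zhu26}. They are compatible with our result, since they do not require the iterates to be Lipschitz and nearly deterministic.

Beyond the threshold, H\"older estimates for the value function are proved in~\cite{mmr23,whg23,hp24}. The closest work is~\cite{whg23}, which links the ratio between $\log(1/\gamma)$ and the Lyapunov exponent to fractal optimization landscapes. The roughness of series like $V$ is classical~\cite{kmy84}. These results describe the regularity of a value function or of a parametric objective. They do not restrict a learner that chooses its updates freely in the whole Lipschitz class.

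Other obstructions are known. A local optimum of a linear-quadratic problem, for a two-parameter policy class and one initial distribution, is built in~\cite{ca21}. In~\cite{switch}, continuous actors are shown to be unable to approximate uniformly a given improvement target. To our knowledge, Theorem~\ref{thr:main} is the first bound on the total progress of safe Wasserstein learning that is independent of the algorithm and of the parametrization.

\section{Tightness of the Bound}\label{sec:tight}
In this section, we show that neither the threshold (Section~\ref{sec:threshold}) nor the rates (Section~\ref{sec:rates}) can be improved. We then examine the other hypotheses (Section~\ref{sec:other}). The proofs are in Appendix~\ref{apx:proofs}.

\subsection{The Threshold}\label{sec:threshold}
Safe deterministic progress is possible along directions that are stretched at a rate below $1/\gamma$. Assumptions~\ref{ass:inst}--\ref{ass:peak} are not in force here.

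\begin{thr}\label{thr:converse}
Let $f$ and $(s,s')\mapsto r(s,a(s),s')$ be $C^1$. Let $E\subset\Reals^d$ be a subspace preserved by every Jacobian $Df(s)$, with $\gamma\sup_s\|Df(s)|_E\|<1$ in some norm. Then $V$ is continuously differentiable along $E$. Suppose that $U_{\pi,p}(s_0,a(s_0),\cdot)$ has a positive derivative at $f(s_0)$ in a direction $v\in E$, for some $s_0$. Then there is a smooth $\phi\ge0$ such that, along the path of configurations $f+\tau\phi v$, the value is non-decreasing in $\tau$ at every state and strictly increasing at $s_0$.
\end{thr}

With $E=\Reals^d$, this applies to every smooth baseline with $\gamma L_p(1+L_\pi)<1$ that is not already stationary for the configurator.

In contrast, for every $\gamma$ there are baselines that cannot move and have $\gamma L_p(1+L_\pi)$ arbitrarily close to $1$. Take a single action, an integer $B\ge2$, and $f(s)=(Bs_d,s_1,\dots,s_{d-1})$. Set $\lambda=B^{1/d}$. In the norm $\max_{0\le j<d}\lambda^{-j}\|f^j(z)\|_2$, this map multiplies all lengths by exactly $\lambda$. Such values of $\lambda$ are dense in $(1,\infty)$, and Corollary~\ref{coroll:dec} applies to generic rewards whenever $\gamma\lambda>1$.

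For linear closed loops, the two results combine into a criterion.

\begin{coroll}[Dichotomy]\label{coroll:dich}
Let $f$ be given by an integer matrix whose characteristic polynomial is irreducible over $\mathbb Q$ and has no root of modulus $1/\gamma$. Let $E^s$ be the invariant subspace of the eigenvalues of modulus less than $1/\gamma$. Suppose that the configurator can displace the next state along a subspace $E\ne\{0\}$. For an open and dense set of $C^1$ rewards $r(s,s')$, a safe path with non-zero displacements in $E$ exists if and only if $E\cap E^s\ne\{0\}$.
\end{coroll}

\subsection{The Rates}\label{sec:rates}
Consider the Conf-MDP on the circle with a single action and
\begin{equation}\label{eq:circle}
f(s)=Bs \bmod 1,\qquad R(s)=r(s,a,s')=\cos2\pi s,\qquad B\in\mathbb N,\quad\gamma B>1 .
\end{equation}
All our assumptions hold, with $E^s=\{0\}$, $\lambda=\Lambda=B$, and $\kappa=1$.

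\begin{thr}\label{thr:tight}
In~\eqref{eq:circle}, let $B$ be odd and $L$ be sufficiently large. For $\eta\in(0,1]$ and $\sigma,\xi\in[0,1]$, the supremum of $\Ds(P_k,P_0)$ over all $k$ and all $\xi$-safe $(L,\eta,\sigma)$-runs is $\Theta(\eta+\sigma+\xi^{1/\alpha})$.
\end{thr}

The term $\sigma$ is attained by the mixture update of conservative policy iteration~\cite{kl02}, which in this example goes safely all the way to the optimum. Thus, a safe learner with small steps must spread the next state by a constant fraction of the distance it travels, as mixtures do.

\subsection{The Other Hypotheses}\label{sec:other}
A trust-region method that optimizes the next state separately at each state may produce discontinuous iterates, violating (R1). By~\eqref{eq:pdl}, however, its values are monotone. In the circle example with a large stretching rate, monotonicity can replace (R1).

\begin{thr}\label{thr:meas}
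In~\eqref{eq:circle}, let $B\ge25$ and $\gamma B\ge6$. Let $f_0=f,f_1,f_2,\dots$ be arbitrary maps of the circle such that $d_\Ss(f_{k+1}(s),f_k(s))\le\eta$ and $V_{k+1}(s)\ge V_k(s)$ for all $k,s$. Then $d_\Ss(f_k(s),f(s))\le C\eta$ for all $k,s$, where $C$ depends only on $B$ and $\gamma$.
\end{thr}

Safety from all states and stationarity, instead, are both essential. In~\eqref{eq:circle}, let $h$ be a diffeomorphism close to the identity with $R\circ h\ge R$. The closed loop $h\circ f\circ h^{-1}$ is no worse than $f$ from every state fixed by $h$. Moreover, playing $h\circ f$ once and $h\circ f\circ h^{-1}$ afterwards visits the states $h(f^t(s))$ for $t\ge1$. This time-dependent configuration is safe from every $s$.

\section{Conclusions}
We have shown that the stability condition in Wasserstein improvement bounds reflects a threshold for safe learning. Along directions stretched at a rate below $1/\gamma$, smooth baselines can be improved safely and deterministically. Along directions stretched faster, under our assumptions, a learner must take large steps, randomize, or accept a loss, and we have determined the trade-off for constant rates. We leave open the case of non-uniform stretching, the optimal value of $\kappa$ when $\lambda<\Lambda$, and the extension of Theorem~\ref{thr:meas} to higher dimensions.

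\appendix
\section{Proofs Omitted in the Main Paper}\label{apx:proofs}
The remaining proofs follow the order of the statements. They use the lemmas of Appendix~\ref{apx:tech}.

\begin{proof}[Proof of Lemma~\ref{lemma:spread}]
Let $\Gamma$ be a sheet and $x\in\Gamma$.

(a) Since $f$ is onto, for every $N$ there is $w\in\Reals^d$ with $|w-f(x)|\le\diam\Ss$ and $f^N(w)=x_*$ in $\Ss$. Let $D=c_2\diam\Ss$. Lemma~\ref{lemma:geom}(iv), applied to $f(\Gamma)$, gives $y\in\Gamma$ such that $f^{N+1}(y)-f^N(w)\in E^s$ and $f(y)$ is within $D$ of both $f(x)$ and $w$. Then $|y-x|\le D$. The proof of Lemma~\ref{lemma:geom}(ii) works with $\chi_0$ in place of $\chi$. Hence $d_\Ss(f^{N+1}(y),x_*)\le\chi_0^ND$, which is at most $\nu$ for large $N$.

(b) Choose $D$ such that the ball of radius $D$ in $E^u$ is $\nu/2$-dense in $\Ss$. Choose $N$ with $(\chi/\lambda)^ND\le\nu/2$. Some $u$ in that ball has $d_\Ss(f^N(x)+u,x_*)\le\nu/2$. Since $f^N(\Gamma)$ is a sheet, there is $y\in\Gamma$ such that $f^N(y)-f^N(x)$ has unstable component $u$. By linearity, its slow component has norm at most $(\chi/\lambda)^ND$. So $d_\Ss(f^N(y),x_*)\le\nu$ and $|y-x|\le D$.
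\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:generic}]
Given a base point $x$, we write $z_n=f^n(x+z)-f^n(x)$.

(a) Let $x$ be the maximizer. Let $g>0$ be the minimum of $R(x)-R(y)$ over $d_\Ss(x,y)=\rho$. For $n\ge1$, take $O=\{z:|z|<\rho,\ |z_n|<\rho\}$. If $z\in\Ks\cap\partial O$, then $|z|\le\lambda^{-n}\rho<\rho$, so $|z_n|=\rho$. The trajectory of $x$ collects the maximal reward at every step. Therefore $V(x)-V(x+z)\ge\gamma^ng$, which exceeds $\beta\lambda^{-n}\rho\ge\beta|z|$ for large $n$.

(c) Assumption~\ref{ass:peak} is a strict inequality on a compact set, and both $V$ and $\beta$ depend continuously on $R$.

(b) Let $x_0$ maximize $V$. Let $Y$ be a minimal non-empty closed $f$-invariant subset of the closure of $\{f^n(x_0):n\ge1\}$ in $\Ss$. Let $\psi\ge0$ be a smooth function whose zero set is $Y$. Penalizing the complement of an invariant set in this way is a common device in ergodic optimization. We prove that every $x\in Y$ is a peak for the perturbed reward.

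\emph{Step 1: there is $K$ such that $V(w)\le V(x)+K|w-x|$ for all $x\in Y$ and all $w$.} By continuity, it suffices to prove this for $x=f^n(x_0)$, with $K$ independent of $n\ge1$. Let $\Gamma=f^n(x_0+E^u)$, and let $y=f^n(y_0)$ with $y_0\in x_0+E^u$. By Lemma~\ref{lemma:geom}(i) and~\eqref{eq:beta}:
\[
0\ge V(y_0)-V(x_0)\ge\gamma^n\big(V(y)-V(x)-\beta|y-x|\big).
\]
Given $w$ and $N$, choose $y\in\Gamma$ by Lemma~\ref{lemma:geom}(iv). By Lemma~\ref{lemma:geom}(ii):
\[
V(w)-V(y)\le\frac{\|R\|_L|w-y|}{1-\gamma\chi}+2\gamma^N\|V\|_\infty .
\]
Letting $N\to\infty$, we get the claim with $K=c_2\big(\beta+\|R\|_L/(1-\gamma\chi)\big)$.

\emph{Step 2: if some $x\in Y$ is not a peak, then $Y$ contains a large connected set.} Let $V'=V-u\sum_t\gamma^t\psi\circ f^t$ and $\beta'$ be the quantities associated with the perturbed reward. Note that $V'(x)=V(x)$. The closed set
\[
X=\{z\in\Ks:\ V'(x+z)+\beta'|z|\ge V'(x)\}
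\]
contains $0$ and meets the boundary of every bounded open neighborhood of $0$.

The set $X_n=\{z\in X:|z_n|\le\rho\}$ is compact, since $|z|\le\lambda^{-n}\rho$ on it. Its connected component $G_n$ containing $0$ meets $\{|z_n|=\rho\}$. Otherwise, some relatively open and closed subset of $X_n$ would contain $0$ and avoid $\{|z_n|=\rho\}$. That subset would be compact and open in $X$, so a small neighborhood of it would have boundary disjoint from $X$.

For $z\in X_n$, Step 1 gives:
\[
u\gamma^n\psi(f^n(x+z))\le V(x+z)-V'(x+z)\le(K+\beta')|z|\le(K+\beta')\rho\lambda^{-n}.
\]
Since $\gamma\lambda>1$, the maximum of $\psi$ on $f^n(x+G_n)$ tends to $0$. These sets are compact and connected, with diameter between $\rho$ and $2\rho$. By Lemma~\ref{lemma:geom}(ii), their chords outside $\Ks$ have norm at most $2\rho(\chi/\lambda)^n$. We translate them by integer vectors and take a Hausdorff limit along a subsequence. We obtain a compact connected set $G$ of diameter at least $\rho$, which projects into $Y$ and has all its chords in $\Ks$.

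\emph{Step 3: no such $G$ exists.} We adapt an argument of Ma\~n\'e~\cite{mane79}. Choose $N$ with $\lambda^N\ge8$. The set $Y$ is the union of the images of one $f^N$-minimal subset, hence a finite disjoint union of closed $f^N$-minimal sets. Being connected, $G$ projects into one of them, say $Y_1$. Fix $y\in Y_1$.

The open balls of radius $\rho/4$ around the lifts of $y$ are disjoint, so they cannot cover $G$. Take a point of $G$ outside them, and intersect $G$ with the closed ball of radius $\rho/8$ around this point. The connected component $G'$ of the point reaches the boundary of that ball. So $G'$ has diameter at least $\rho/8$, and its distance from the lifts of $y$ is at least $\rho/8$.

The set $f^N(G')$ is again compact and connected, has diameter at least $\rho$, projects into $Y_1$, and has its chords in $\Ks$. We can thus repeat the construction forever. By compactness, some point of $Y_1$ has an $f^N$-orbit that stays at distance at least $\rho/8$ from $y$. This contradicts the minimality of $Y_1$.
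\end{proof}

\begin{proof}[Proof of Corollary~\ref{coroll:dec}]
In case (b), we first decrease $\eps_0$ so that $2L'\eps\le c\,\eps^\alpha$ for $\eps\le\eps_0$. Let $\eps\le\eps_0$ satisfy
\[
\eps>((\eta+\sigma)/c)^{1/\kappa}+(\xi/c)^{1/\alpha}.
\]
Suppose that $\Ds(P_T,P_0)\ge\eps$, and take the first such $T$. For $k\le T$, we have $\Ds(P_k,p_\pi)\le\eps+\eta+\sigma\le2\eps$. In case (b), the baseline being deterministic, $\Ds(\pi_k,\pi)\le L'\Ds(P_k,p_\pi)\le c\,\eps^\alpha$. In both cases, Theorem~\ref{thr:main} gives a loss $c\,\eps^\alpha>\xi$ on a ball, a contradiction. Taking the infimum over $\eps$ proves the first bound. If no such $\eps$ exists, $\Delta$ is bounded below, and the bound follows from $\diam\Ss<\infty$.

Since $\sigma\le\Delta$, we also have $\Ds(P_k,p_\pi)=O(\Delta)$. The expected one-step reward then differs from $R$ by $O(\Delta)$, and Lemma~\ref{lemma:holder} gives the second bound. Finally, sampling a safe path up to any given $\tau$ produces safe runs with $\sigma=0$ and $\eta$ arbitrarily small. Thus $e_\tau$ is integer-valued, and it vanishes by continuity in $\tau$.
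\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:converse}]
The series for $V$ can be differentiated term by term along $E$, with uniform convergence. Choose a smooth $\phi\ge0$ with $\phi(s_0)>0$, supported in a compact set of states on which the derivative in the statement is positive. Let $V_\tau$ and $U_\tau$ be the value functions of $f_\tau=f+\tau\phi v$.

Since $v\in E$, the Jacobians of $f_\tau$ preserve $E$. For small $\tau$, their norms on $E$ are uniformly smaller than $1/\gamma$. Hence, the derivative of $V_\tau$ along $E$ is jointly continuous in $\tau$ and in the state. So there is $\tau_0>0$ such that $U_\tau(s,a(s),\cdot)$ has a positive derivative in the direction $v$ at $f_{\tau''}(s)$, for all $\tau,\tau''\in[0,\tau_0]$ and all $s$ in the support of $\phi$. For $\tau<\tau'\le\tau_0$, the relative advantage
\[
U_\tau(s,a(s),f_{\tau'}(s))-U_\tau(s,a(s),f_\tau(s))
\]
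is therefore non-negative everywhere and positive at $s_0$. We conclude by~\eqref{eq:pdl}, replacing $\phi$ with $\tau_0\phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coroll:dich}]
The matrix is diagonalizable over $\mathbb C$. Let $E^u$ be the invariant complement of $E^s$. We can choose norms in which $f$ expands $E^u$ by at least some $\lambda>1/\gamma$, and $E^s$ by at most some $\chi\in(1,1/\gamma)$.

Suppose that $E\cap E^s=\{0\}$. Then $E^u\ne\{0\}$, and scaling down the norm of $E^s$ makes $E\subset\Ks$. Assumption~\ref{ass:inst} holds. The smallest rational subspace containing $E^u$ is invariant, so by irreducibility it is $\Reals^d$. Thus $E^u$ is dense in $\Ss$. Lemma~\ref{lemma:spread}(b), Theorem~\ref{thr:generic}, and Corollary~\ref{coroll:dec} exclude safe paths with non-zero displacements, for an open and dense set of rewards.

Suppose instead that $0\ne v\in E\cap E^s$, and fix $s_0$. Theorem~\ref{thr:converse}, with the subspace $E^s$, applies to $v$ or to $-v$ unless the derivative in its statement vanishes. Non-vanishing is an open condition on $r$. It is also dense. Indeed, we can add to $r$ a small smooth function of $s'-f(s)$ that vanishes at $0$ and has a non-zero derivative there in the direction $v$. This leaves $V$ unchanged.
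\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:tight}]
The upper bound is Corollary~\ref{coroll:dec}. For the lower bound, we exhibit one run for each term. Continuous families are sampled finely enough to satisfy (R2).

\emph{Loss.} By Lemma~\ref{lemma:holder}, the closed loops $f+\tau$ lose $O(\tau^\alpha)$. They are $\xi$-safe up to a distance of order $\xi^{1/\alpha}$.

\emph{Noise.} The kernels $(1-\tau)\delta_{f(s)}+\tau\delta_0$ are $B$-LC. They have non-negative advantage, since $0$ maximizes $V$. Their distance from the baseline is $\tau/2$. So (R3) holds with $e_k=0$ up to the distance $\min\{\sigma,1/2\}$.

\emph{Step.} Since $B$ is odd, we have:
\[
g(t):=V(\tfrac12-t)-V(\tfrac12)=\sum_{i\ge0}\gamma^i\big(1-\cos2\pi B^it\big)\asymp t^\alpha,\qquad t\in(0,\tfrac12].
\]
The upper estimate is Lemma~\ref{lemma:holder}. The lower one comes from the term with $B^it\in(\frac1{2B},\frac12]$. Hence, there is $K\ge2$ such that $g(Kt)\ge g(t)$ whenever $0\le Kt\le\frac12$. On $[0,\frac12]$, define $h(y)=\max\{0,\frac12-K(\frac12-y)\}$. This map fixes both endpoints and satisfies $h(y)\le y$ and $V(h(y))\ge V(y)$.

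Let $h_n(x)=B^{-n}h(B^nx)$ on $[0,B^{-n}/2]$, and $h_n(x)=x$ elsewhere on the circle. In the identity
\[
V(x)=\sum_{t<n}\gamma^t\cos(2\pi B^tx)+\gamma^nV(B^nx),
\]
every cosine is decreasing on that interval. Therefore $V\circ h_n\ge V$. The closed loop $h_n\circ f$ is $KB$-LC and has non-negative advantage. Its distance from $f$ lies between $B^{-n}/4$ and $B^{-n}/2$. The least $n\ge0$ with $B^{-n}/2\le\eta$ gives a safe one-step run of length of order $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:meas}]
We may assume that $\eta$ is positive and small. Write $f_k=f+e_k$, with $e_0=0$ and $|e_{k+1}-e_k|\le\eta$. By Lemma~\ref{lemma:holder}, $V$ is $\alpha$-H\"older with some constant $H$. Let $n$ be the largest integer such that $\ell=B^{-n}$ satisfies $\eta\le\ell/12$ and $H\eta^\alpha<\ell^\alpha/2$. Then $\ell=O(\eta)$ and $\ell^\alpha=\gamma^n$. We prove that $|e_k(s)|<3\ell/2$ for all $k,s$.

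Let $k$ be the first index at which this fails. Say $e_k(s)\ge3\ell/2$, the other sign being symmetric. Let $x$ be the least point of $\ell\Ints$ with $x\ge f(s)$. As the steps are at most $\eta$, there are $i\le j\le k$ with
\[
f_i(s)\in[x,x+\eta],\qquad y:=f_j(s)\in[x+\ell/2,\ x+\ell/2+\eta].
\]
Since $\sup|e_j|\le2\ell$, we have $|f_j^t(y)-B^ty|\le2\ell B^t/(B-1)\le B^{t-n}/12$. So $f_j^t(y)-B^tx$ lies in $B^{t-n}[\frac13,\frac23]$. The number $B^nx$ is an integer. Hence, the baseline trajectory of $x$ collects the maximal reward $1$ from time $n$ on, while $f_j^n(y)$ has reward at most $-\frac12$. It follows that:
\[
V_j(y)-V(x)\le\gamma^n\Big(\frac{4\pi}{3(\gamma B-1)}-\frac32\Big)\le-\frac{\gamma^n}{2}.
\]
On the other hand, $V_l(f_l(s))=(V_l(s)-R(s))/\gamma$ is non-decreasing in $l$. Thus
\[
V_j(y)\ge V_i(f_i(s))\ge V(f_i(s))\ge V(x)-H\eta^\alpha>V(x)-\gamma^n/2,
\]
which is a contradiction.
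\end{proof}

\section{Technical Lemmas}\label{apx:tech}
Assumption~\ref{ass:inst} is in force throughout this appendix. The first two lemmas are Lipschitz versions of standard cone estimates~\cite{kh95}. The last one is the known H\"older estimate~\cite{mmr23,whg23,hp24}.

\begin{lemma}\label{lemma:geom}
Let $z_t=f^t(x+z)-f^t(x)$ and $c_2=2/(1-\chi/\lambda)$.
\begin{itemize}
\item[(i)] If $z\in\Ks$, then $z_t\in\Ks$ and $|z_{t+1}|\ge\lambda|z_t|$ for all $t$.
\item[(ii)] If $z_n\notin\Ks\setminus\{0\}$, then $|z_t|=|z_t^s|\le\chi^t|z|$ for all $t\le n$.
\item[(iii)] The image of a sheet is a sheet, and its chords $w$ satisfy $|w^s|\le(\chi/\lambda)|w^u|$.
\item[(iv)] Let $\Gamma$ be the image of a sheet, $x\in\Gamma$, $w\in\Reals^d$, and $N\ge0$. There is $y\in\Gamma$ with $f^N(y)-f^N(w)\in E^s$ and $\max\{|y-x|,|y-w|\}\le c_2|w-x|$.
\end{itemize}
\end{lemma}

\begin{proof}
If $z\in\Ks$, then $|z_1^s|\le\chi|z|\le(\chi/\lambda)|z_1^u|$. This gives (i) and the bound on the chords in (iii).

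In (ii), no $z_t$ with $t\le n$ lies in $\Ks\setminus\{0\}$, by (i). So $|z_t|=|z_t^s|$, and $|z_{t+1}|\le\chi|z_t|$ for $t<n$.

For (iii), let the sheet be the graph of $g$. The continuous map $u\mapsto f(u+g(u))^u$ of $E^u$ expands distances by at least $\lambda$. It is therefore injective, with closed range. Its range is open by invariance of domain, so it is onto.

For (iv), $y$ exists because $f^N(\Gamma)$ is a sheet. By (ii) and (iii),
\[
|y-w|=|(y-w)^s|\le(\chi/\lambda)|y-x|+|w-x| .
\]
We combine this with $|y-x|\le|y-w|+|w-x|$.
\end{proof}

\begin{lemma}\label{lemma:pseudo}
Let $|x_{t+1}-f(x_t)|\le\eps$ for all $t$, let $z_t=x_t-f^t(x_0)$, and let $c_0=\frac2{\lambda-\chi}+\frac1{\chi-1}$. Then
\[
|z_t|\le c_0\eps\chi^t+\lambda^{t-n}|z_n|,\qquad\forall t\le n .
\]
Moreover, $z_n\in\Ks$ whenever $|z_n|>c_0\eps\chi^n$.
\end{lemma}

\begin{proof}
Let $b_0=2\eps/(\lambda-\chi)$ and $b_{t+1}=\chi b_t+\eps$. Then $b_0\le b_t\le c_0\eps\chi^t$. We show by induction that $|z_t^s|\le\max\{|z_t^u|,b_t\}$, which implies the second statement. It holds for $z_0=0$. If $|z_t|\le b_t$, then $|z_{t+1}^s|\le\chi b_t+\eps=b_{t+1}$. If $|z_t|>b_t$, then $z_t\in\Ks$ by the induction hypothesis, and
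\[
|z_{t+1}^u|\ge\lambda|z_t|-\eps\ge\chi|z_t|+\eps\ge|z_{t+1}^s| .
\]
In the latter case, we also have
\[
|z_{t+1}|-b_{t+1}\ge\lambda|z_t|-2\eps-\chi b_t\ge\lambda(|z_t|-b_t)>0 .
\]
Iterating up to time $n$ gives $|z_t|-b_t\le\lambda^{t-n}|z_n|$, which proves the first statement.
\end{proof}

\begin{lemma}\label{lemma:rates}
Let $M\ge2$, $2M^m\zeta\le\eps$, and $c_1=1+3/(\Lambda-1)$. If $w_0\le\zeta$ and $w_{t+1}\le\min\{Mw_t+\zeta,\Lambda w_t+3\eps\}$ for all $t$, then $w_t\le c_1\eps\max\{1,\Lambda^{t-m}\}$.
\end{lemma}

\begin{proof}
For $t\le m$, the first recursion gives $w_t\le2M^t\zeta\le\eps$. By the second, $w_t+3\eps/(\Lambda-1)$ grows by a factor at most $\Lambda$ per step, and it is at most $c_1\eps$ at $t=m$.
\end{proof}

\begin{lemma}\label{lemma:holder}
The function $V$ is $\overline\alpha$-H\"older. If $(S_t)$ starts at $s$ and follows a kernel $P$ with $\Ds(P,p_\pi)\le\eps$, then $\big|\E\sum_t\gamma^tR(S_t)-V(s)\big|=O(\eps^{\overline\alpha})$, uniformly in $s$ and $P$.
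\end{lemma}

\begin{proof}
By induction, $\E\,d_\Ss(S_t,f^t(s))\le\Lambda^t\eps/(\Lambda-1)$. Likewise, two baseline trajectories starting at distance $\eps$ are within $\Lambda^t\eps$ at time $t$. In both cases, the difference of the returns is $O(\sum_t\gamma^t\min\{\Lambda^t\eps,1\})$. We split the sum where $\Lambda^t\eps$ reaches $1$. Since $\gamma<1<\gamma\Lambda$, both parts are $O(\eps^{\overline\alpha})$.
\end{proof}

\end{document}
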